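# Snapping Discs to a Grid near Close Packing: Polynomial Range Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-based planners for disc robots first move, or *snap*, each disc to its own grid vertex. Chinta, Han and Yu showed that up to a density of about 51%, a disc can do this without looking at any other disc. We ask how local snapping can remain as the density approaches close packing.

We consider discs of unit diameter in the obstacle-free plane, with centers at least $1+\varepsilon$ apart, that share coordinates and a clock. Each disc looks once at its surroundings within a range $R$, and then moves deterministically within that range. We show that $R=O(\varepsilon^{-1/2})$ suffices for collision-free snapping to a triangular grid. Our main result is that $R=\Omega(\varepsilon^{-c})$ is necessary, for a small absolute constant $c>0$. This holds for every fixed set of non-overlapping target positions, even when collisions along the way are ignored. The two exponents do not match.

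## 1 Introduction

A common way to route many discs is to place them on the vertices of a fixed grid and then solve a routing problem on a graph. Hexagonal [3], square [2] and triangular [1] grids have all been used, each under a separation assumption on the input.

The first stage of the algorithm of Chinta, Han and Yu [1] is especially simple. For discs of unit diameter with centers more than $4/3$ apart, every disc moves straight to the nearest vertex of a triangular grid of spacing $2/\sqrt3$. This stage needs neither sensing nor communication. Their paper closes by asking for higher densities, possibly through a more elaborate discretization or a different grid.

Later work has lowered the separation that centralized planners need [4, 5]. It leaves aside how much a disc must know in order to discretize its own position. For some shapes it needs to know nothing. Non-overlapping axis-parallel unit squares obtain distinct points of $\mathbb Z^2$ by rounding their coordinates down, even when they fill the plane. For discs there is no counting obstruction either: every packing can be matched into the densest packing with bounded displacement (Section 2.2). It is therefore natural to ask whether a well-chosen grid and a bounded look at the neighbors suffice at every density. We have not found this question in the literature.

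We show that they do not. We call a bound on both sensing and travel the *range*. In the obstacle-free plane, with shared coordinates and a shared clock, our contributions are as follows.

*(i)* At separation $1+\varepsilon$, discs can snap without collisions to a triangular grid of spacing $1+\varepsilon/2$ using range $O(\varepsilon^{-1/2})$. The time taken is independent of the number of discs (Theorem 3).

*(ii)* When both starts and targets have positive clearance, collision avoidance needs no information beyond a disc's own start and target (Proposition 2). This raises the density of sensing-free snapping from 51% to any value below $\pi\sqrt3/8\approx68\%$, on a finer grid than that of [1].

*(iii)* For any fixed set of non-overlapping targets, every deterministic rule that merely selects distinct targets at separation $1+\varepsilon$ needs range $\Omega(\varepsilon^{-c})$ (Theorem 4). In particular, no rule of bounded range injects every disc packing into the densest one.

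Our notion of locality is a geometric form of Linial's [6]. Matchings to a lattice with bounded displacement were studied by Laczkovich [7]. Rounding a locally computed fractional transport, as we do for *(i)*, is a theme of Marks and Unger [8]. The proof of *(iii)* follows the unused targets as a crystal of discs is shifted. It resembles the quantized transport of Thouless [9], and it uses the Fourier decay of the circle as Bourgain did for distance sets [10].

**Organization.** Section 2 states the problem. Section 3 gives the snapping algorithm, and Section 4 proves the lower bound. Section 5 concludes.

## 2 Preliminaries

### 2.1 Local Snapping: Problem Statement

Discs are open and have unit diameter, so our lengths are half of those in [1]. A set is *$s$-separated* if its points are at mutual distance at least $s$. A *target set* is any $1$-separated set $P\subset\mathbb R^2$. We write $B(x,r)$ for the closed ball.

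An *assignment rule* for separation $s$ with *range* $R\ge1$ gives a target $\varphi(x,X)\in P$ to each point $x$ of each finite $s$-separated set $X$. It must satisfy three conditions:

1. $\varphi(x,X)$ depends only on $x$ and $X\cap B(x,R)$;
2. $|\varphi(x,X)-x|\le R$;
3. distinct points of $X$ receive distinct targets.

The rule may use absolute coordinates, and it need not be computable or measurable. Since the conditions are local, it extends to infinite $s$-separated sets. Arbitrarily assigned distinct labels would not help, since a disc might be labeled with the index of the square of side $1/2$ that contains its center.

A *snapping rule* gives each disc a trajectory from $x$ to a point of $P$. The trajectory has speed at most $1$, stays in $B(x,R)$, and depends only on $x$ and $X\cap B(x,R)$. All trajectories have a common duration, the *makespan*, and they must be collision-free. The endpoints of a snapping rule form an assignment rule.

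### 2.2 Facts about Disc Packings

Let $\Lambda$ be the triangular lattice of unit spacing. Its area per point is $\alpha=\sqrt3/2$. Its six unit vectors are its *directions*, and two lattice points at distance $1$ are *adjacent*. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

We use two classical results.

- **Cell bound** [11]. Every Voronoi cell of an $s$-separated set has area at least $\alpha s^2$.
- **Oler's inequality** [12]. A compact convex set $Q$ contains at most $\operatorname{area}(Q)/\alpha+\operatorname{per}(Q)/2+1$ points of a $1$-separated set.

Let $X$ be $s$-separated with $1\le s\le2$. For $x\in X$, let $V_x$ be the Voronoi cell of $x$ intersected with $B(x,10)$. This region is determined by $X\cap B(x,20)$, and

$$\operatorname{area}(V_x)\ge\alpha s^2. \tag{1}$$

Indeed, either $V_x$ is the whole cell, or it contains a triangle of base $1$ and height $10$.

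By (1), the regions of any $k$ discs meet at least $k$ Voronoi cells of $\Lambda$. Hall's theorem then matches $X$ into $\Lambda$ with displacement at most $11$. Thus the lower bound of Section 4 is not caused by a need to travel far.

## 3 Collision-Free Snapping with Range $O(\varepsilon^{-1/2})$

The algorithm first selects targets and then moves the discs to them. Only the first part uses sensing. Throughout, $0<\varepsilon\le1$.

### 3.1 Selecting the Targets

**Lemma 1.** *There is an assignment rule for separation $1+\varepsilon$ with target set $(1+\varepsilon/2)\Lambda$ and range $O(\varepsilon^{-1/2})$.*

*Proof.* Let $r=\lceil30/\sqrt\varepsilon\rceil$. Tile the plane by congruent half-open rhombi, called *blocks*, each containing an $r\times r$ array of targets. For a block $Q$, put $w(x,Q)=\operatorname{area}(V_x\cap Q)/\operatorname{area}(V_x)$. By (1),

$$\sum_x w(x,Q)\le r^2\Big(\frac{1+\varepsilon/2}{1+\varepsilon}\Big)^2\le r^2(1-\varepsilon/4).$$

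The *type* of $x$ is the set of blocks $Q$ with $w(x,Q)>0$. Each type lies in a $2\times2$ group of blocks, so a block belongs to at most $32$ types.

For each type and each block $Q$ in it, sum $w(x,Q)$ over the discs of that type, and round up to obtain a quota. The quotas of a type add up to at least its number of discs. Distribute these discs among the blocks of the type in lexicographic order, respecting the quotas.

A block receives at most $r^2(1-\varepsilon/4)+32\le r^2$ discs. Assign them to its targets in lexicographic order. All decisions and displacements involve distances $O(r)$. ∎

### 3.2 Reaching the Targets without Sensing

A slight horizontal compression frees enough room to unpack a few vertical strips at a time. The strips can then be processed on a timetable that is fixed in advance.

**Proposition 2.** *Let $R\ge1$. To every pair $s,g$ with $|s-g|\le R$ one can assign a trajectory from $s$ to $g$ with the following properties. The trajectories have speed at most $1$ and common duration $O(R^3/\varepsilon^2)$, and each stays within $O(R)$ of its start. Those for $(s,g)$ and $(s',g')$ do not collide whenever $|s-s'|\ge1+\varepsilon$ and $|g-g'|\ge1+\varepsilon$.*

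*Proof.* We may assume that $R\ge10$ is an integer. Put $\kappa=1-\varepsilon/4$ and $m=\lceil2400/\varepsilon\rceil$. *Column* $i$ is the strip $[iR,(i+1)R)\times\mathbb R$. The start and goal of a disc lie in the same column or in consecutive columns.

*Panels.* Each column is represented by a vertical *panel*, which can slide horizontally together with its discs. A panel is in one of three states.

- An *initial* panel has width $\kappa R$. It holds the discs that start in its column, in their start arrangement shrunk horizontally by $\kappa$.
- A *final* panel is defined in the same way from the goals.
- An *open* panel has width $200R$. It contains parking spots and a *bay*.

Measure abscissas from the left edge of an open panel. The bay is the strip $[150R,150R+\kappa R)\times\mathbb R$. The spots are the points of $4\mathbb Z^2$ with abscissa in $[4,128R]$.

Divide the column into squares of side $1/2$. There are $16R$ squares and $32R$ spots per four units of height. We can therefore give each square its own *start spot* and *goal spot*, within $4$ of its height. The *aisles* are the horizontal and vertical lines with coordinate in $2+4\mathbb Z$. A disc can travel along aisles and enter an empty spot without touching a parked disc.

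*Sliding.* The panels keep their order and never overlap. Those of columns $km,\dots,km+m-1$ remain between the abscissas $kmR$ and $(k+1)mR$. Since $(1-\kappa)mR\ge600R$, three of them can be open at once. Since $(1-\kappa)mR=O(R)$, every panel stays within $O(R)$ of its column.

Two discs in initial panels are always at distance at least $\kappa(1+\varepsilon)\ge1+\varepsilon/2$, and the same holds for final panels. The timetable below keeps an open panel between any initial panel and any final one. Hence sliding causes no collision.

*Operations.* To *open* a column, slide the panels so that its initial panel becomes the bay of an open panel. Cut the bay into vertical slices of width $\varepsilon/2$ and empty them from left to right. Each disc moves left to the aisle at abscissa $140R+2$, and then along aisles to its start spot. A disc still in the bay was at most $\varepsilon/2$ to its left, so the leftward move reduces their distance by at most $\varepsilon/2$.

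To *close* a column, perform the same operation backward in time, using goals and goal spots.

To *transfer* between two consecutive open columns, place their panels side by side. Each disc with both start and goal in these columns then moves along aisles to its goal spot, unless it is already there. Both bays are empty during a transfer.

In each operation, a disc travels in a time slot determined by its column modulo $m$, its slice, and $\lfloor2h\rfloor\bmod40R$, where $h$ is its height. These data refer to its start, or to its goal when closing. Two discs that use the same panels in the same slot differ in height by at least $20R-1$. A trip changes height by at most $2R$, so moving discs do not meet. An operation has $O(R^2/\varepsilon)$ slots, each of duration $O(R)$.

*Timetable.* Column indices are taken modulo $m$.

1. Shrink each group of $m$ columns continuously toward its left edge by the factor $\kappa$. Open column $0$.
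2. For $k=1,\dots,m-1$: open column $k$, transfer between $k-1$ and $k$, and close $k-1$ if $k>1$.
3. Transfer between $m-1$ and $m$, close both, and undo the shrinking.

Each column is closed after both of its transfers, when it holds exactly the discs with goals in it. There are $O(1/\varepsilon)$ operations, and a disc's trajectory depends only on its own start and goal. ∎

Applying Proposition 2 with $\varepsilon/2$ to the targets of Lemma 1 gives the upper bound.

**Theorem 3.** *For $0<\varepsilon\le1$, there is a snapping rule in the plane for separation $1+\varepsilon$ with target set $(1+\varepsilon/2)\Lambda$, range $O(\varepsilon^{-1/2})$ and makespan $O(\varepsilon^{-7/2})$.*

Two consequences allow a comparison with [1]. Fix a separation $s>2/\sqrt3$, which corresponds to a density below $\pi\sqrt3/8$.

First, Theorem 3 applied to suitably enlarged discs snaps any $s$-separated input to the grid of [1], with a range depending only on $s$.

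Second, if $1<b<s\sqrt3/2$, then the nearest-vertex assignment to $b\Lambda$ is injective, because the Voronoi cells of $b\Lambda$ have diameter $2b/\sqrt3<s$. Proposition 2 executes this assignment with no sensing at all.

## 4 A Polynomial Lower Bound for Every Target Set

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For $0<\varepsilon\le1$ and any $1$-separated target set $P$, every assignment rule in the plane for separation $1+\varepsilon$ has range at least $c\,\varepsilon^{-c}$. Consequently, no assignment rule for separation $1$ has finite range.*

Call a congruent copy of $\Lambda$ a *crystal*, and call an unused target a *vacancy*. The idea of the proof is as follows. When $\varepsilon$ is tiny, a crystal leaves very few vacancies, and shifting it forces vacancies to move. We show that some of them must travel far along a straight row of the crystal. For every orientation in a short arc, a fixed sparse set would then contain many long arithmetic progressions of unit step. A Fourier estimate rules this out.

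By increasing the range, we may assume that $R$ is a sufficiently large integer. Set

$$\delta=R^{-3},\qquad \rho_0=R^6,\qquad \rho_{j+1}=\rho_j^{10},\qquad K=\rho_3^2,\qquad \sigma=\frac{\delta}{10K}.$$

We assume $\varepsilon\le\rho_3^{-7}$ and derive a contradiction. This proves the theorem, because $\rho_3$ is a fixed power of $R$.

Scale the plane by $1/(1+2\varepsilon)$. The rule now accepts every $(1-\eta)$-separated set, where $\eta=\varepsilon/(1+2\varepsilon)$. We call these sets *packings*. Two observations will be used repeatedly.

**Conservation.** Whether a target $v$ is vacant depends only on the packing in $B(v,2R)$. Suppose that the discs in a ball $B(z,r)$ are replaced by equally many discs in that ball. Then vacancies change only in $B(z,r+2R)$, and their number in that ball stays the same. Indeed, only discs in $B(z,r+R)$ can change their targets.

**Scarcity.** For $0\le\tau\le1$, a congruent copy of $(1+\tau)\Lambda$ has at most

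$$C(\tau+\varepsilon)r^2+CRr \tag{2}$$

vacancies in a ball of radius $r\ge R$. To see this, bound the number of targets by Oler's inequality, and subtract the number of discs in the concentric ball of radius $r-R$.

### 4.1 The Places Where Vacancies Can Appear Are Sparse

Let $H$ be the hexagon of points of $\Lambda$ within $40R$ lattice steps of the origin. It contains $\Lambda\cap B(0,34R)$.

Define $A(t)$ to be the set of $z\in\mathbb R^2$ for which some packing

$$\{z+\lambda+u_\lambda:\lambda\in H\},\qquad |u_\lambda|<t,$$

has a vacancy at distance less than $30R+t$ from $z$. We call such a packing a *witness*. The set $A(t)$ is open, and $A(2\delta)$ contains the $\delta$-neighborhood of $A(\delta)$.

**Lemma 5.** *For all sufficiently large $r$, the area of $A(2\delta)\cap B(0,r)$ is at most $Cr^2/R$.*

*Proof.* Let $Y=y+(1+\delta)\Lambda$ and $z\in Y\cap A(2\delta)$. Replace the points $z+(1+\delta)H$ of $Y$ by a witness for $z$.

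The result is a packing. If $\lambda\in H$ and $\mu\in\Lambda\setminus H$ are adjacent, then $\langle\mu,\mu-\lambda\rangle\ge20R$, so

$$|(1+\delta)\mu-\lambda|\ge1+20R\delta.$$

If they are not adjacent, this distance is at least $\sqrt3-40R\delta$. Both bounds exceed $1+2\delta$.

The new packing agrees with the witness on $B(z,33R)$, so it has a vacancy within $31R$ of $z$. By conservation, $Y$ has a vacancy within $44R$ of $z$. Now (2) gives

$$|Y\cap A(2\delta)\cap B(0,r)|\le CR^2(\delta r^2+Rr).$$

Integrating over $y$ in a fundamental domain of $(1+\delta)\Lambda$ proves the lemma. ∎

For a vector $e$, write $e_\theta$ for its rotation by $\theta$.

**Lemma 6.** *Let $\rho\ge R^6$ be an integer, let $D=\rho^{10}$, and let $e$ be a unit vector. Choose $\theta\in[0,\delta/(100R)]$ and $z_0\in B(0,r)$ uniformly and independently, with $r$ sufficiently large. With probability at least $1-C/R$, no $z\in B(z_0,10\rho)$ satisfies*

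$$z+te_\theta\in A(\delta)\quad\text{for all }t=1,\dots,D.$$

*Proof.* Let $f$ be the indicator of $A(2\delta)\cap B(0,2r)$, and let $g(z)$ be the mean of $f$ over $B(z,\rho^2)$. Define

$$M_\theta h(z)=\frac1D\sum_{t=1}^Dh(z+te_\theta).$$

By Lemma 5 and Markov's inequality, $M_\theta g(z_0)\le1/4$ with probability at least $1-C/R$. Since $g$ is $C\rho^{-2}$-Lipschitz, we then have $M_\theta g\le1/2$ on $B(z_0,11\rho)$.

Let $m_\theta$ be the Fourier multiplier of $M_\theta$. The Bessel function bound $|J_0(x)|\le C|x|^{-1/2}$ gives

$$\frac1{2\pi}\int_0^{2\pi}|m_\theta(\xi)|^2\,d\theta=\frac1{D^2}\sum_{t,t'}J_0\big(2\pi|t-t'||\xi|\big)\le\frac1D+\frac{C}{\sqrt{D|\xi|}}.$$

The multiplier of $f\mapsto f-g$ has modulus at most $C\min(1,\rho^2|\xi|)$. Its squared modulus is therefore at most $C\min(1,\rho|\xi|^{1/2})$.

By Plancherel's theorem, the mean of $\|M_\theta(f-g)\|_2^2$ over the full circle is at most $C\rho D^{-1/2}r^2$. Restricting $\theta$ to our arc costs a factor $CR^4$. Hence

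$$\mathbb E\int_{B(z_0,11\rho)}|M_\theta(f-g)|^2\le CR^4\rho^3D^{-1/2}=CR^4\rho^{-2}.$$

If a point $z$ as in the statement exists, then $M_\theta f=1$ on $B(z,\delta)$. When also $M_\theta g\le1/2$ there, the integral is at least $\pi\delta^2/4$. This has probability at most $CR^{10}\rho^{-2}\le C/R^2$. ∎

### 4.2 Choosing a Crystal and a Crack

Let $J$ be rotation by $90^\circ$, and let $\Lambda_\theta$ be $\Lambda$ rotated by $\theta$. Fix a direction $e$ of $\Lambda_\theta$ and put $n=Je$. Let $n_+$ and $n_-$ be the rotations of $n$ by $\pm60^\circ$, so that $n=n_++n_-$. Let $G$ be the lattice generated by $\sigma n_+$ and $\sigma n_-$.

We can choose $\theta\in[0,\delta/(100R)]$ and $z_0$ with the following two properties.

**(a)** For $j=0,1,2$, every $z\in B(z_0,10\rho_j)$ and every direction $e'$ of $\Lambda_\theta$, there is an integer $1\le t\le\rho_{j+1}$ with $z+te'\notin A(\delta)$.

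**(b)** For every $y\in G$ with $|y|\le\rho_0$, the crystal $y+\Lambda_\theta$ has no vacancy in $B(z_0,10\rho_3)$.

Indeed, eighteen applications of Lemma 6 give a $\theta$ for which (a) holds for three quarters of the points $z_0$ of a very large ball. For this $\theta$, by (2), property (b) fails on a fraction at most $C\varepsilon\rho_3^2(\rho_0/\sigma)^2<1/2$ of that ball.

Fix such $\theta$ and $z_0$. From now on, directions are those of $\Lambda_\theta$.

**Lemma 7.** *There are a crystal $Z=w+\Lambda_\theta$, with $w\in G$ and $|w|\le\rho_0/2$, and a row $\ell$ of $Z$ parallel to $e$, with the following property. Shifting all points strictly on the $n$-side of $\ell$ by $K\sigma n$ produces a vacancy $v\in B(z_0,\rho_0)$ within $3R$ of $\ell$.*

*Proof.* Displace each $x\in\Lambda_\theta$ by

$$K\sigma\left\lfloor\frac{\langle x-z_0,n\rangle}{10R}\right\rfloor n.$$

This pulls slabs of thickness about $10R$ apart, so the result is a packing. It has at most

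$$(1-c\delta/R)\,\pi\rho_0^2/\alpha+CR\rho_0$$

points in $B(z_0,\rho_0+R)$.

The ball $B(z_0,\rho_0)$ contains at least $\pi\rho_0^2/\alpha-CR\rho_0$ targets, because the rule accepts $\Lambda_\theta$. Since $\delta\rho_0/R=R^2$ and $R$ is large, one of these targets $v$ is vacant.

On $B(v,2R)$, the packing agrees with a crystal that has only the crack nearest to $v$. The shifts on the two sides of this crack lie in $G$ and have length at most $R^2$. If the crack were farther than $3R$ from $v$, an uncracked crystal would leave $v$ vacant, contrary to (b). ∎

### 4.3 The Flux of Vacancies

Call the points of $Z\cap B(z_0,20\rho_3)$ *sites*. Let $U$ be the set of displacements $u=(u_i)$ of the sites such that

$$|u_i|<\delta/2\ \text{ for all }i,\qquad \langle u_i-u_j,i-j\rangle>-\eta\ \text{ for all adjacent }i,j.$$

The set $U$ is open and convex, and each $u\in U$ defines a packing $\{i+u_i\}$.

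A site is *regular* if it lies in $B(z_0,2\rho_3)\setminus A(\delta)$. No $u\in U$ has a vacancy within $30R$ of a regular site. Otherwise the hexagon around that site would be a witness, since rotation by $\theta$ moves each point of $H$ by at most $0.4\delta$. A point of the plane is *safe* if it is within distance $2$ of a regular site.

A *phase* is a vector $y\in G$ with $|y|<\delta/2$, regarded as a constant element of $U$. By (b), a phase has no vacancy in $B(z_0,10\rho_3)$.

A *step* in $U$ changes a single vector $u_i$. By conservation, equally many vacancies disappear and appear in a step, all of them in $B(i,3R)$. Pair them arbitrarily, and draw a directed segment, called a *jump*, from each old vacancy to its new partner.

For safe points $p,p'$, the *flux* of a sequence of steps across $[p,p']$ is the signed number of jumps that cross this segment. A crossing from left to right is positive, the left side being that of $J(p'-p)$. To avoid degenerate crossings, we regard all targets as shifted by one generic infinitesimal vector.

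**Lemma 8.** *The flux across $[p,p']$ depends only on the first and last elements of the sequence.*

*Proof.* A cycle of jumps inside a ball of radius $6R$ has zero flux. Indeed, if the ball contains $p$ or $p'$, then it contains no vacancy. Otherwise the cycle has winding number zero about both points.

It follows that the flux of a step does not depend on the pairing. It also follows that a closed sequence of moves of a single disc has zero flux.

Next consider four steps that move $i$, move $j$, restore $i$, and restore $j$. If $B(i,3R)$ and $B(j,3R)$ meet, the jumps form a cycle in a ball of radius $6R$. If they are disjoint, the changes in each ball do not depend on the other disc, and so they cancel. The flux is zero in both cases.

These two kinds of loops generate all closed sequences in any product of open discs contained in $U$. On such a product, the flux is therefore the increment of a function. Two such functions differ by a constant where their domains overlap. Since $U$ is simply connected, the constants can be adjusted to give one function on $U$. Finally, by convexity, any step can be subdivided into small moves of the same disc, each lying in one such product. ∎

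Any two elements of $U$ are joined by a sequence of steps, obtained by following the segment between them closely. Only the discs on which they differ need to move.

For phases $y,y'$, write $N(p,p';y,y')$ for the flux across $[p,p']$ in passing from $y$ to $y'$. This integer is additive in the phases. It is also additive in the points:

$$N(p,p';y,y')+N(p',p'';y,y')=N(p,p'';y,y'),$$

because the triangle $pp'p''$ contains no vacancy at either phase. Moreover, $N=0$ if $p$ and $p'$ are within distance $2$ of the same regular site.

The three lines through the origin perpendicular to the directions cut the plane into six closed $60^\circ$ sectors, which we call *chambers*. Their boundary rays are spanned by $\pm n$, $\pm n_+$ and $\pm n_-$. For every direction $e'$, the function $\langle\cdot,e'\rangle$ does not change sign on a chamber.

**Lemma 9.** *Let $p\ne p'$ be safe points, and suppose that $J(p'-p)$ and $y'-y$ lie in a common chamber. Let $u$ equal $y'$ at the sites strictly left of the line $pp'$, and $y$ at all other sites. Let $Q$ be the rectangle that extends $5R$ to each side of $[p,p']$. Then $u\in U$, and $N(p,p';y,y')$ equals the number of vacancies of $u$ in $Q$. In particular,*

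$$0\le N(p,p';y,y')\le CR(|p-p'|+1).$$

*Proof.* Suppose that $i$ and $j$ are adjacent and only $i$ is strictly on the left. Then $\langle i-j,J(p'-p)\rangle>0$, and hence $\langle i-j,y'-y\rangle\ge0$. Thus $u\in U$.

Pass from $y$ to $u$ by moving only the discs on the left. Then pass from $u$ to $y'$ by moving only the others.

No jump crosses the sides of $Q$ through $p$ and $p'$, because these are close to regular sites. In the first stage no jump crosses the right side of $Q$, and in the second stage none crosses its left side. Since $Q$ has no vacancy at the end, the net outflow through its right side equals the number of vacancies of $u$ in $Q$.

The right half of $Q$ has no vacancy at the beginning or at the end. This outflow therefore equals the flux across $[p,p']$. The upper bound follows by counting the targets in $Q$. ∎

### 4.4 Vacancies Must Follow a Row

We now combine the sign in Lemma 9 with the integrality of the flux.

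*Proof of Theorem 4.* Start from the site of $\ell$ nearest to the vacancy $v$ of Lemma 7, and apply (a) with $j=0$ in the directions $-e$ and $e$. This gives regular sites $x,x'\in\ell\cap B(z_0,2\rho_1)$, with $x'-x$ a positive multiple of $e$ and the projection of $v$ between them. Put

$$F(y)=N(x,x';0,y).$$

Lemmas 7 and 9 give $F(0)=0<F(K\sigma n)$. By Lemma 9, $F$ is nondecreasing along both $n_+$ and $n_-$.

*Step 1: a long walk along a jump of $F$.* Choose a phase $y_0$ on the segment from $0$ to $K\sigma n$ with $F(y_0)\le0<F(y_0+\sigma n)$. Given $y_k$ satisfying these inequalities, define

$$(y_{k+1},y_k^*)=\begin{cases}(y_k+\sigma n_-,\ y_k+\sigma n)&\text{if }F(y_k+\sigma n_-)\le0,\\[2pt](y_k-\sigma n_+,\ y_k+\sigma n_-)&\text{otherwise.}\end{cases}$$

Monotonicity and the identity $n=n_++n_-$ show that $F(y_{k+1})\le0<F(y_{k+1}+\sigma n)$. In both cases $y_k,y_{k+1},y_k^*$ form an equilateral triangle of side $\sigma$, and $F(y_k^*)>0$.

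Continue for $K$ moves. All vectors used have length at most $(2K+2)\sigma<\delta/2$, so they are phases. Every increment $y_{k+1}-y_k$ lies in the chamber $\Sigma$ spanned by $n_-$ and $-n_+$.

*Step 2: one move carries no flux in a large window.* Let $W=B(z_0,2\rho_2)$. There are regular sites $a,b$ such that

$$J(p-a)\in\Sigma\quad\text{and}\quad J(b-p)\in\Sigma\qquad\text{for all }p\in W.$$

To find $b$, note that the cone $J^{-1}\Sigma$ is bounded by two directions. Go a distance $5\rho_2$ from $z_0$ along its axis and take a nearest site. Then follow a boundary direction to a regular site, using (a) with $j=2$. The site $a$ is found in the same way with the opposite cone.

By additivity and Lemma 9,

$$\sum_{k=0}^{K-1}N(a,b;y_k,y_{k+1})=N(a,b;y_0,y_K)\le CR\rho_3<K.$$

The summands are nonnegative integers, so one of them vanishes. Fix its index $k$.

For a safe point $p\in W$, this zero is the sum of the nonnegative numbers $N(a,p;y_k,y_{k+1})$ and $N(p,b;y_k,y_{k+1})$. Both vanish, and hence

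$$N(p,p';y_k,y_{k+1})=0\qquad\text{for all safe }p,p'\in W. \tag{3}$$

*Step 3: the remaining flux runs along a straight line.* By (3), we may define for safe $p\in W$

$$\gamma(p)=N(x,p;y_k,y_k^*)=N(x,p;y_{k+1},y_k^*).$$

Then $\gamma(x)=0$ and $\gamma(x')=F(y_k^*)-F(y_k)>0$.

The vectors $y_k^*-y_k$ and $y_k^*-y_{k+1}$ span the two boundary rays of a chamber. Let $e^*$ be the direction that bisects it. Every vector having nonnegative inner product with $e^*$ shares a chamber with at least one of these two vectors.

Put $h(p)=\langle Jp,e^*\rangle$. Applying Lemma 9 to the appropriate expression for $\gamma$, we obtain

$$h(p')\ge h(p)\ \Longrightarrow\ \gamma(p')\ge\gamma(p).$$

Let $h^*$ be the supremum of $h(p)$ over safe $p\in W$ with $\gamma(p)\le0$. Then $h(x)\le h^*\le h(x')$. At safe points of $W$, we have $\gamma\le0$ where $h<h^*$, and $\gamma>0$ where $h>h^*$.

A site $q$ with $B(q,2)\subset W$ and $|h(q)-h^*|\le1$ cannot be regular. If it were, $\gamma$ would be constant on $B(q,2)$, although this ball contains points on both sides of the line $h=h^*$.

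That line is parallel to $e^*$ and meets $[x,x']$. Let $z$ be a site within distance $1$ of a point of intersection. Then $z\in B(z_0,3\rho_1)$, and

$$z+te^*\in A(\delta)\qquad\text{for all }t=1,\dots,\rho_2.$$

This contradicts (a) with $j=1$, and proves the bound on the range.

A rule for separation $1$ is also a rule for every separation $1+\varepsilon$, which gives the last assertion of the theorem. ∎

## 5 Conclusion and Future Work

In the obstacle-free plane, discs that share coordinates and a clock can snap to a grid after one local look, at every fixed separation above their diameter. The range needed at clearance $\varepsilon$ is $\varepsilon^{-\Theta(1)}$, and no choice of target set keeps it bounded.

We have not determined the exponent. The proof of Theorem 4 gives only $1/42000$, with no attempt at optimization, while Theorem 3 gives $1/2$. The makespan in Theorem 3 is not optimized either.

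Our results concern the discretization stage and do not address routing on the resulting grid. They also leave walls untreated, although the algorithm applies in a bounded workspace whenever every disc starts farther from the boundary than the range. Balls in three dimensions are a natural next case.
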